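# A Poisson Law for Strategic Monte Carlo Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strategic Monte Carlo Optimization (SMCO) algorithm of Chen, Chen, Gao, Yan and Zhang steers a running mean by pulling one of two noisy arms in each of $d$ coordinates. It performs well on discontinuous sample criteria, for which it has no guarantee. We ask whether it computes the estimator that such a criterion defines. Under a condition on the width of the arms, we show that the points evaluated in $T$ rounds, magnified by $T^{1+1/d}$ around the maximizer of a smooth unimodal trend, converge to a homogeneous Poisson process. Consequently, for an M-estimator with rate $r_N$, the best point of a single run is asymptotically equivalent to the exact global maximizer if and only if $T\gg r_N^{d/(d+1)}$. At the critical budget, it converges to the maximizer of the limit criterion over a Poisson set. Arbitrarily slowly growing multi-start removes the need for unimodality. The condition on the arms is sharp: the conclusions hold for all dimensions, Hessians and interior maximizers exactly when the supports of the two arms meet. With narrower arms, SMCO can permanently miss an open cone at the maximizer of a concave quadratic.

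**Keywords:** two-armed decision model, global optimization, running maximum, Poisson process, cube root asymptotics, maximum score

## 1 Introduction

Many estimators are defined by optimization problems that are hard to solve. We consider

$$\max_{x\in\Gamma}f_N(x),\tag{1.1}$$

where $\Gamma\subset\mathbb R^d$ is a rectangle and $f_N$ is a criterion built from $N$ observations. Its population counterpart $g$ is smooth, but $f_N$ may be discontinuous and have many local maxima. If the estimator has rate $r_N$, its limit theory requires (1.1) to be solved to within $o_P(r_N^{-2})$. An arbitrary local maximizer need not meet this requirement, even when it is close to the true parameter.

Chen et al. (2024) derive the SMCO algorithm from a Strategic Law of Large Numbers. They prove convergence for differentiable objectives under coordinate-wise monotonicity conditions. They also report strong results on maximum score and empirical welfare criteria, which lie outside that theory, and they call for an explanation. We ask the corresponding statistical question: *does SMCO compute the estimator?*

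The answer depends on two features that play no part in the existing guarantees: the spread of the arms and the recording of the running maximum. In round $n$, the running mean oscillates at distance of order $1/n$ from the maximizer $x^*$ of $g$. The noise in the arms can turn this oscillation into a random search of a shrinking neighborhood.

Theorem 2.1 identifies that search as a Poisson process. Near $x^*$, a run of $T$ rounds is as thorough as uniform sampling of $\Gamma$ with order $T^{d+1}$ points. Theorem 2.2 deduces the exact order of the budget needed to compute the estimator, and the limit law at the critical budget. For maximum score, the threshold is $N^{d/(3d+3)}$ rounds. Theorem 2.3 covers multi-modal $g$.

These results hold for every Hessian when $x^*$ lies within one arm half-width of the center of $\Gamma$. Theorem 2.4 shows that this radius cannot be increased. Thus the arm width, which is small in the original design, determines whether the guarantee holds for all problems.

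**Related Literature:**

(i) **Frank–Wolfe methods.** With exact gradients and no noise, SMCO is the Frank–Wolfe method on a box with step $1/(n+1)$. At a nondegenerate interior optimum, preset steps of this order give distance $O(T^{-1})$ and value error $O(T^{-2})$; see Chen, Welling and Smola (2010), Bach, Lacoste-Julien and Obozinski (2012), and Wirth, Kerdreux and Pokutta (2023). Theorem 2.6 of Chen et al. gives root mean squared distance $O(T^{-1/2})$ for SMCO. For the best evaluated point we obtain the exact orders $T^{-1-1/d}$ and $T^{-2-2/d}$, with a limit law.

(ii) **Computation of extremum estimators.** Robinson (1988), Andrews (1997) and Forneron (2023) give procedures that reproduce root-$N$ estimators, whose local limit criterion is quadratic. Forneron allows non-smooth moments and also returns the best iterate. Our limit criterion may be nowhere differentiable and have infinitely many local maxima, as in Kim and Pollard (1990). Other approaches use integer programming (Florios and Skouras, 2008) or replace maximization by integration (Chernozhukov and Hong, 2003; Jun, Pinkse and Wan, 2015). We do not claim that SMCO is faster than a search designed for a known $r_N$.

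(iii) **Random search and threshold networks.** Extreme value limits for independent random search are classical (de Haan, 1981). Our critical law resembles the boundary law that Tang, Banerjee and Kosorok (2012) obtain for data on a grid. To show that SMCO reaches $x^*$, we borrow the period-two theorem for symmetric threshold networks (Goles and Olivos, 1980) and its energy proof (Goles, Fogelman-Soulié and Pellegrin, 1985). Our tail bound uses the drift method of Hajek (1982).

**Outline of the rest of the paper:**

Section 2 states the results. Section 3 applies them to two families of test functions, and Section 4 concludes. The proofs of the theorems are in Appendix A.

## 2 Theory and Algorithms

### 2.1 SMCO with a Running Maximum

After rescaling, $\Gamma=[-1,1]^d$. We write $|\cdot|$ for the maximum norm and apply $\operatorname{sgn}$ coordinate-wise, with $\operatorname{sgn}0=1$.

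In each coordinate, the two arms are uniform on intervals of half-width $\delta>0$ centered at $\pm1$. Their supports meet exactly when $\delta\ge1$. The default in Chen et al., 5% of the side length, corresponds to $\delta=0.1$.

Let $\eta$ be uniform on $\Gamma$ and let $\xi_1,\xi_2,\dots$ have density $q=(2\delta)^{-d}1_{(-\delta,\delta)^d}$, all independent. For a Borel function $f:\mathbb R^d\to\mathbb R$, put $S_0=x_0=\eta$, $h_n=2/(n+1)$, and

$$s_{n,j}=\operatorname{sgn}\big(f(x_n+h_ne_j)-f(x_n-h_ne_j)\big),\qquad S_{n+1}=S_n+s_n+\xi_{n+1},\qquad x_{n+1}=\frac{S_{n+1}}{n+1}.\tag{2.1}$$

This is the finite-difference algorithm in Appendix B of Chen et al., without the tolerance stop.

The *queries* of round $n$ are the points $x_n+h_nv$ with $v\in\mathcal V=\{0,\pm e_1,\dots,\pm e_d\}$. They lie in $D=[-3-\delta,3+\delta]^d$. The output $\hat x_T$ is the best query in $\Gamma$ from rounds $0,\dots,T$, with a fixed rule for ties. This is the running maximum recorded by their SMCO-R.

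We view $f$ as a rugged perturbation of a trend $g$.

**Assumption 1 (Trend).** The function $g$ is $C^2$, $x^*\in(-1,1)^d$, and $H=-\nabla^2g(x^*)$ is positive definite. For every $x\in D\setminus\{x^*\}$,

$$g(x)<g(x^*)\qquad\text{and}\qquad G(x):=\max_{y\in\Gamma}\nabla g(x)\cdot(y-x)>0.$$

Both inequalities hold if $\nabla g(x)\cdot(x^*-x)>0$ on $D\setminus\{x^*\}$. Neither concavity nor separability is required.

**Assumption 2 (Arms).** Either $|x^*|<\delta$, or $H$ is diagonal.

Assumption 2 is automatic if $\delta\ge1$ or $d=1$.

### 2.2 The Poisson Law

Put $W_n=S_n-nx^*$. For a quadratic objective with maximizer $x^*$ and Hessian $-H$, the sequence $(W_n)_{n\ge1}$ is the Markov chain

$$W_{n+1}=F(W_n)+\xi_{n+1},\qquad F(w)=w+\sigma(w)-x^*,\qquad\sigma(w)=\operatorname{sgn}(-Hw).\tag{2.2}$$

**Theorem 2.1 (Poisson Law).** *Under Assumptions 1 and 2, the chain (2.2) has a unique invariant law $\pi$, and*

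$$\lambda:=\frac1{d+1}\sum_{v\in\mathcal V}\int q\big(2v-F(w)\big)\,\pi(dw)>0.$$

*Let $f_T$ be deterministic functions such that $R_T=f_T-f_T(x^*)-g+g(x^*)$ satisfies, as $T\to\infty$,*

$$\sup_D|R_T|\to0,\qquad\max_{1\le n\le T}\ n^2\sup_{|x-x^*|\le(2+\log^2n)/n}|R_T(x)|\to0.\tag{2.3}$$

*Run SMCO on $f_T$. Then the points $T^{1+1/d}(x-x^*)$, where $x$ ranges over the queries of rounds $0,\dots,T$, converge in law to a Poisson process on $\mathbb R^d$ with intensity $\lambda$. In particular, for $f_T=g$ and $y>0$,*

$$P\Big(T^{2+2/d}\big(g(x^*)-g(\hat x_T)\big)>y\Big)\to\exp\big(-\lambda\operatorname{vol}\{z:z^\top Hz\le2y\}\big).\tag{2.4}$$

*If $H$ is diagonal and $|x^*|+\delta\le1$, then $\lambda=2^{-d}/(d+1)$.*

**Remark 2.1.** Condition (2.3) requires no continuity. It holds whenever $\sup_D|f_T-g|=o(T^{-2})$. In the last case of the theorem, the $(2d+1)(T+1)$ queries have the same limit near $x^*$ as $T^{d+1}/(d+1)$ independent uniform points of $\Gamma$.

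### 2.3 Global Optimization of Sample Criteria

Let $f_N$ be random and independent of the draws in (2.1). We take all suprema below to be measurable. For a rate $r_N\to\infty$, put

$$R_N=f_N-f_N(x^*)-g+g(x^*),\qquad Z_N(z)=r_N^2\big(f_N(x^*+z/r_N)-f_N(x^*)\big).$$

**Assumption 3 (Sample Criterion).**

(i) $\sup_D|f_N-g|\to0$ in probability.

(ii) For some $\alpha\in(0,2)$ and $C,\rho_0>0$,
$$E\sup_{|x-x^*|\le\rho}|R_N(x)|\le Cr_N^{-2}(r_N\rho)^\alpha\qquad\text{whenever }r_N^{-1}\le\rho\le\rho_0.$$

(iii) $Z_N\Rightarrow Z$ in the uniform norm on each compact set. Almost surely, $Z$ is continuous and has a unique maximizer $z^*$.

These are the usual conditions for deriving the limit law of the *exact* maximizer (van der Vaart and Wellner, 1996, Section 3.2). For the output $\hat x$ of SMCO on $f_N$ with budget $T_N\ge1$, write

$$\hat z_N=r_N(\hat x-x^*),\qquad\Delta_N=r_N^2\Big(\sup_\Gamma f_N-f_N(\hat x)\Big).$$

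**Theorem 2.2 (Budget Threshold).** *Let Assumptions 1–3 hold, and suppose $T_N^{d+1}/r_N^d\to t\in[0,\infty]$.*

*(a) If $t=\infty$, then $\Delta_N\to0$ in probability and $\hat z_N\Rightarrow z^*$. Moreover, $r_N(\hat x-\tilde x_N)\to0$ in probability for any exact maximizers $\tilde x_N$ of (1.1).*

*(b) If $0<t<\infty$, let $\Pi$ be a Poisson process of intensity $\lambda t$, independent of $Z$. Then $\Delta_N\Rightarrow\max Z-\max_\Pi Z$, which is almost surely positive. If $Z$ almost surely has a unique maximizer on $\Pi$, then $\hat z_N\Rightarrow\arg\max_\Pi Z$.*

*(c) If $t=0$, then $|\hat z_N|\to\infty$ in probability.*

**Remark 2.2.** Part (a) places no upper bound on the budget, so $r_N$ need not be known exactly. It also survives any later stage that retains the running maximum. At the threshold, the step size $1/T_N$ is still much larger than the statistical error $1/r_N$.

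For multi-modal $g$ we use the *boosted* runs of Chen et al. Such a run begins in round $n_0$, with $S_{n_0}=n_0\eta$.

**Theorem 2.3 (Multi-Start).** *Let $g$ be continuous, with a unique maximizer $x^*$ on $\Gamma$. Suppose that $x^*$ is interior, that $g$ is $C^2$ near $x^*$ with $H$ positive definite, and that Assumptions 2 and 3 hold. Fix a sufficiently large $n_0$. If $m_N\to\infty$ and $T_N^{d+1}/r_N^d\to\infty$, then the best output of $m_N$ independent boosted runs satisfies all conclusions of Theorem 2.2(a).*

### 2.4 Sharpness of the Condition on the Arms

One might expect any amount of continuous noise to fill a neighborhood of $x^*$. This is false.

**Theorem 2.4 (Blind Cones).** *Let $0<\delta<c<1$. There are a dimension $d$, a point $x^*$ with $|x^*|=c$, a positive definite $H$, a nonempty open cone $\mathcal C$ and an integer $n_1$ with the following property. For*

$$g(x)=-\tfrac12(x-x^*)^\top H(x-x^*),$$

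*no query after round $n_1$ lies in $x^*+\mathcal C$, whatever the start and the draws.*

*Consequently, for every $r_N\to\infty$ there are smooth deterministic $f_N$ satisfying Assumption 3 with this $g$ such that, with probability tending to one, $\Delta_N\ge1$ for all budgets simultaneously.*

**Example 1 (Default arms).** For $\delta=0.1$, two dimensions suffice. Take $x^*=(0.9,-0.5)$, $y=x-x^*$, and

$$g(x)=-\tfrac12(y_1+y_2)^2-\tfrac1{200}(y_1-y_2)^2.$$

For $n\ge1$ put $u_n=W_{n,1}+W_{n,2}$ and $v_n=W_{n,1}-W_{n,2}$. The signs are $(1,-1)$ exactly when $v_n/100<u_n\le-v_n/100$. In such a round, $v_n$ rises by between $0.4$ and $0.8$, and $u_n$ falls by at least $0.2$. Two such rounds in a row therefore require $v_n<-10$.

In every other round, $v_n$ falls by at least $1.2$. Hence $v_{n+2}\le\max(v_n-0.4,\,-8.4)$. After a bounded number of rounds, every query satisfies $n(y_1-y_2)\le-6.4$, so the half-plane $\{y_1\ge y_2\}$ is never visited again.

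## 3 Applications to Test Functions

### 3.1 Optimization of Deterministic Test Functions

For an orthogonal matrix $O$ and an interior point $x^*$, consider the shifted and rotated Rastrigin family

$$f_\epsilon(x)=-\|x-x^*\|_2^2-\epsilon^a\sum_{j=1}^d\Big(1-\cos\frac{2\pi(O(x-x^*))_j}{\epsilon}\Big),\qquad\frac{4d}{2d+1}<a<2.$$

Its peaks have spacing of order $\epsilon$. Their number diverges as $\epsilon\to0$, because $a<2$. The trend has a diagonal Hessian, so every $\delta>0$ is allowed.

Choose $b<a/2$ with $a+b(2+2/d)>4$, and let $T=\lceil\epsilon^{-b}\rceil$. Then (2.3) holds, so some query lies within $O_P(T^{-1-1/d})$ of $x^*$. Since

$$-(1+2\pi^2\epsilon^{a-2})\|x-x^*\|_2^2\le f_\epsilon(x)\le-\|x-x^*\|_2^2,$$

we obtain $|\hat x-x^*|=o_P(\epsilon)$ for this budget and every larger one. A single run therefore finds the global peak with probability tending to one.

### 3.2 Optimization of Random Functions

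Let $X=(X_1,X_{-1})\in\mathbb R^{1+d}$ be a centered nondegenerate Gaussian vector. Put $U=X_1+X_{-1}^\top\beta_0$ and $Y=1\{U+e\ge0\}$, where $e$ is an independent centered normal error. This includes the maximum score design of Chen et al., whose criterion is

$$f_N(\beta)=\frac1N\sum_{i=1}^NY_i\,1\{X_{i,1}+X_{i,-1}^\top\beta\ge0\}.$$

Let $\beta_0$ be interior to the search box, and put $V=X_1+X_{-1}^\top\beta$. The Gaussian orthant formula gives

$$g(\beta)=\frac14+\frac1{2\pi}\arcsin\big(\operatorname{corr}(U+e,U)\operatorname{corr}(U,V)\big).$$

For $\beta\ne\beta_0$, the derivative of $\operatorname{corr}(U,V)$ in the direction $\beta_0-\beta$ is $(1-\operatorname{corr}(U,V)^2)\,\mathrm{sd}(U)/\mathrm{sd}(V)>0$. The matrix $H$ is a positive multiple of $\operatorname{Var}(X_{-1}\mid U)$. Thus Assumption 1 holds.

The summands form a bounded VC class, which gives Assumption 3(i). Their increments over $|\beta-\beta_0|\le\rho$ have envelope $1\{|U|\le\rho\|X_{-1}\|_1\}$, with second moment $O(\rho)$. The VC maximal inequality bounds the expectation in 3(ii) by $C\sqrt{\rho/N}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). So 3(ii) holds with $r_N=N^{1/3}$ and $\alpha=1/2$.

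Assumption 3(iii) is the cube root limit of Kim and Pollard (1990, Theorem 4.7 and Lemmas 2.5–2.6). Here $Z$ is a continuous Gaussian process with mean $-z^\top Hz/2$. The variance of $Z(z)-Z(z')$ is a positive multiple of $E[\,|X_{-1}^\top(z-z')|\mid U=0]$, so $Z$ has no ties on $\Pi$.

Under Assumption 2, one run of SMCO is therefore asymptotically equivalent to the exact maximum score estimator if and only if

$$T_N/N^{d/(3d+3)}\to\infty.$$

For the box $[-20,20]^d$ and the default arms, Assumption 2 holds when $|\beta_0|<2$. For arms whose supports meet, it holds for every interior $\beta_0$.

## 4 Conclusion

With a running maximum, SMCO performs a Poisson search around the maximizer of the trend. This yields global optimality for rugged sample criteria, with a sharp condition on the budget and a sharp condition on the arms. Taking the arm half-width to be at least half the side length makes the latter condition automatic.

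All limits here have $d$ fixed, so they do not explain performance in hundreds of dimensions. Also, Theorem 2.4 establishes sharpness over the class in Assumption 3. It does not decide whether very long runs with narrow arms succeed on the maximum score criterion itself.

# Appendix

## A Lemmas and Proofs

Let $\mathcal F_n$ be the history up to the computation of $x_n$. The constant $C$ may change from line to line.

An *inexact run* starts in a round $n_0\ge1$ with $|x_{n_0}|\le2+\delta$. It follows the updates in (2.1) with signs

$$s_n=\operatorname{sgn}(\nabla g(x_n)+\zeta_n),$$

where $\zeta_n$ is $\mathcal F_n$-measurable and $n|\zeta_n|\le K$. By convexity, $|x_n|\le2+\delta$ throughout. For an unboosted run we take $n_0=1$.

**Lemma A.1.** *Under Assumption 1, there are $a,b,C>0$, depending only on $g,\delta,K$, such that every inexact run satisfies*

$$E\big[e^{a|W_n|}\mid\mathcal F_{n_0}\big]\le Ce^{b|W_{n_0}|}\qquad(n\ge n_0).$$

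**Proof of Lemma A.1:** Put $\phi=\sqrt{g(x^*)-g}$. On $D\setminus\{x^*\}$, this function is comparable to $|x-x^*|$, its gradient is bounded, and its Hessian is $O(1/|x-x^*|)$. Near $x^*$,

$$G(x)=\|\nabla g(x)\|_1-\nabla g(x)\cdot x\ge(1-|x|)\|\nabla g(x)\|_1\ge|x-x^*|/C.$$

By compactness, there is $\kappa>0$ with $\kappa G\ge2\phi$ on $D$. Define $\Psi=e^{\kappa\phi}-1$ and $V_n=n\Psi(x_n)$. Then $V_n$ is comparable to $|W_n|$.

Since $x_{n+1}-x_n=(s_n+\xi_{n+1}-x_n)/(n+1)$, the increments

$$V_{n+1}-V_n=\Psi(x_n)+(n+1)\big(\Psi(x_{n+1})-\Psi(x_n)\big)$$

are bounded. Also, $\nabla g(x_n)\cdot(s_n-x_n)\ge G(x_n)-2dK/n$.

When $|W_n|$ exceeds a large constant, the segment from $x_n$ to $x_{n+1}$ stays at distance at least $|x_n-x^*|/2$ from $x^*$. Taylor's formula then gives

$$E[V_{n+1}-V_n\mid\mathcal F_n]\le\Psi(x_n)-e^{\kappa\phi(x_n)}\frac{\kappa G(x_n)}{2\phi(x_n)}+\frac C{|W_n|}\le-1+\frac C{|W_n|}.$$

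So the drift is at most $-1/2$ when $V_n$ is large. As the increments are bounded, a small $\theta>0$ satisfies

$$E[e^{\theta V_{n+1}}\mid\mathcal F_n]\le(1-\theta/4)e^{\theta V_n}+C.$$

Iterating proves the lemma. ∎

**Lemma A.2.** *Let Assumption 1 and (2.3) hold. With probability tending to one, the run on $f_T$ agrees through round $T$ with an inexact run satisfying $n|\zeta_n|\le\omega_n+\varepsilon_T$. Here $\omega_n\to0$ depends only on $g$ and $\delta$, and $\varepsilon_T\to0$ is deterministic.*

**Proof of Lemma A.2:** Since $\nabla^2g$ is uniformly continuous on $D$, each central difference quotient of $g$ differs from the corresponding derivative by at most $\omega_n/n$, with $\omega_n\to0$. The quotient of $R_T$ is at most $n$ times the largest value of $|R_T|$ at a query of round $n$.

Choose $k_T\to\infty$ with $k_T^2\sup_D|R_T|\to0$. Let $\tau$ be the first $n>k_T$ with $|W_n|>\log^2n$. By (2.3), the asserted error bound holds in all rounds $n<\min(\tau,T+1)$.

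From round $\min(\tau,T+1)$ on, continue with $\zeta_n=0$. The resulting process is an inexact run, and Lemma A.1 gives

$$P(\tau\le T)\le C\sum_{n>k_T}e^{-a\log^2n}\to0.\qquad∎$$

**Lemma A.3.** *Let $H$ be positive definite, let $|x^*|<1$, and let Assumption 2 hold. Then (2.2) has at most one invariant law, and any such law satisfies $\pi(|F|<\delta)>0$.*

**Proof of Lemma A.3:** Let $\mathcal N=\bigcup_j\{w:(Hw)_j=0\}$. Call $w_0,\dots,w_m$ a *steered path* if $w_1,\dots,w_m\notin\mathcal N$ and $|w_{k+1}-F(w_k)|<\delta$ for all $k<m$. Off $\mathcal N$, the map $F$ is locally a translation. Hence the chain started at $w_0$ reaches every neighborhood of $w_m$ with positive probability.

We claim that for some fixed $\delta'<\delta$, every $w_0$ starts a steered path with $|F(w_m)|<\delta'$.

The claim proves the lemma. It shows that every invariant law charges $\{|F|<\delta'\}$. From that set, the next state has density $(2\delta)^{-d}$ on the cube $\{|y|<\delta-\delta'\}$. So the chain is irreducible with respect to Lebesgue measure on this cube, and an irreducible chain has at most one invariant law (Meyn and Tweedie, 2009, Chapter 10).

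*Case 1: $|x^*|<\delta$.* Choose an admissible $w_1$ such that $w_1+\mathbb Z^d$ misses $\mathcal N$. Then use the noise value $x^*$ repeatedly, so that $w_{k+1}=w_k+\sigma(w_k)$. Consider the energy

$$\mathcal E_k=w_k^\top Hw_{k+1}=w_k^\top Hw_k-\|Hw_k\|_1.$$

By the symmetry of $H$, for $k\ge2$,

$$\mathcal E_k-\mathcal E_{k-1}=(Hw_k)\cdot\big(\sigma(w_k)+\sigma(w_{k-1})\big)=-2\sum_{j:\,\sigma_j(w_k)=\sigma_j(w_{k-1})}|(Hw_k)_j|\le0.$$

Since $H$ is positive definite, the path stays in a finite subset of $w_1+\mathbb Z^d$. Thus $\mathcal E_k$ is eventually constant, and from then on every sign alternates. We have reached a point $w$ such that $s=\sigma(w)$ satisfies

$$s_j(Hw)_j<0<s_j\big(H(w+s)\big)_j\qquad\text{for all }j.$$

These inequalities persist when $w$ is replaced by $tw$ with $0<t\le1$. The move $tw\to tw+s$ uses noise $x^*$. The move $tw+s\to t'w$ uses noise $x^*+(t'-t)w$, which is admissible when $|t-t'|\,|w|<\delta-|x^*|$.

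We can therefore make $t$ arbitrarily small. Since $F(tw+s)=tw-x^*$, the claim holds for any $\delta'\in(|x^*|,\delta)$.

*Case 2: $H$ is diagonal.* Put $\varrho=\frac12\min(\delta,1-|x^*|)$ and use a constant noise $u$ with $|u|<\varrho$. Each coordinate moves up when it is nonpositive and down when it is positive, by an amount in $[\varrho,2-\varrho]$. So for all large $m$, uniformly in $u$,

$$w_m\in(-2,2]^d,\qquad F(w_m)\in I:=(-1,1]^d-x^*.$$

The set $I$ is a fundamental domain of $2\mathbb Z^d$ with $0$ in its interior. Modulo $2\mathbb Z^d$,

$$w_k\equiv w_0+k(\mathbf 1-x^*+u),\qquad F(w_m)\equiv w_0+(m+1)(\mathbf 1-x^*)+mu.$$

For large $m$, some $|u|\le1/m$ therefore gives $F(w_m)=0$. Perturb $u$ slightly so that none of $w_1,\dots,w_m$ has a coordinate in $2\mathbb Z$. This gives a steered path with $|F(w_m)|<\delta/2$. ∎

**Lemma A.4.** *Under Assumptions 1 and 2, the invariant law $\pi$ exists, and the inexact runs of Lemma A.2 have the following properties.*

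*(a) $P(s_n\ne\sigma(W_n))\to0$ as $T\to\infty$, uniformly over $\sqrt T\le n\le T$.*

*(b) Let $\mu_T=\sum_{n=1}^{T-1}a_n\delta_{W_n}$, where the weights $a_n\propto(n+1)^d$ sum to one. Then $\mu_T(\psi)\to\pi(\psi)$ in probability for every bounded Borel $\psi$ that is continuous almost everywhere.*

**Proof of Lemma A.4:** The variables $W_n$ are uniformly tight by Lemma A.1, and their densities are at most $(2\delta)^{-d}$. On $\{|W_n|\le M\}$,

$$n(\nabla g(x_n)+\zeta_n)=-HW_n+o(1),$$

uniformly over the stated range. On this event, a sign mismatch places $W_n$ within $o(1)$ of $\mathcal N$, which has probability $o(1)$. Letting $M\to\infty$ proves (a).

For (b), the mean measures $E\mu_T$ are tight and bounded by $(2\delta)^{-d}$ times Lebesgue measure. Hence the random measures $\mu_T$ are tight. Let $\mu$ be a subsequential limit in law. Its mean satisfies the same bound, so $\mu_T(\psi)\Rightarrow\mu(\psi)$ along the subsequence for every $\psi$ in the statement.

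Let $\varphi$ be continuous with compact support. The function $\mathsf P\varphi(w)=E\varphi(F(w)+\xi_1)$ is continuous off $\mathcal N$. With $Y_n=E[\varphi(W_{n+1})\mid\mathcal F_n]$,

$$\mu_T(\mathsf P\varphi-\varphi)=\sum a_n\big(\mathsf P\varphi(W_n)-Y_n\big)+\sum a_n\big(Y_n-\varphi(W_{n+1})\big)+\sum a_n\big(\varphi(W_{n+1})-\varphi(W_n)\big).$$

The first sum tends to zero in $L^1$ by (a). The second is a sum of martingale differences with variance $O(1/T)$. The third is $O(1/T)$ by summation by parts.

Thus $\mu(\mathsf P\varphi)=\mu(\varphi)$ almost surely. Using a countable determining family of functions $\varphi$, we see that $\mu$ is almost surely invariant. Taking $f_T=g$ shows that an invariant law exists, and Lemma A.3 identifies every subsequential limit with it. ∎

**Proof of Theorem 2.1:** Lemmas A.3 and A.4 give the existence and uniqueness of $\pi$. They also show that the term $v=0$ in $\lambda$ is positive. By Lemma A.2, we may work with the inexact run.

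Put $b_T=T^{1+1/d}$ and fix a bounded Borel set $B$. Let $A_n$ be the event that a query of round $n$ lies in $x^*+B/b_T$. Queries of the same round are at least $2/(T+1)$ apart, so for large $T$ at most one of them lies there. Clearly $P(A_0)\to0$.

For $1\le n\le T$, a change of variables gives

$$p_n:=P(A_n\mid\mathcal F_{n-1})=\frac{n^d}{T^{d+1}}\sum_{v\in\mathcal V}\int_Bq\Big(\frac{nz}{b_T}-nh_nv-W_{n-1}-s_{n-1}+x^*\Big)dz\le\frac CT.$$

Uniformly over $\sqrt T+1\le n\le T$, we have $n/b_T\to0$ and $nh_n\to2$. The integrand thus equals $q(-2v-F(W_{n-1}))$ unless $s_{n-1}\ne\sigma(W_{n-1})$, or $2v+F(W_{n-1})$ is within $o(1)$ of the boundary of $(-\delta,\delta)^d$. These events have probability $o(1)$, by Lemma A.4(a) and the density bound.

Apply Lemma A.4(b) to $\psi(w)=\sum_vq(2v-F(w))$. Since $\mathcal V=-\mathcal V$ and $T^{-d-1}\sum_{n\le T}n^d\to1/(d+1)$,

$$\sum_{n=1}^Tp_n\to\lambda\operatorname{vol}B$$

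in probability. The sum is bounded, so the expected number of points in $B$ has the same limit.

Next, successive conditioning gives

$$E\prod_{n=1}^T\frac{1-1_{A_n}}{1-p_n}=1.$$

The factor $\prod(1-p_n)^{-1}$ is bounded and converges in probability to $e^{\lambda\operatorname{vol}B}$. Hence the probability that $B$ contains no point tends to $e^{-\lambda\operatorname{vol}B}$.

By Kallenberg's criterion, convergence of expected counts and void probabilities on finite unions of bounded rectangles implies convergence in law when the limit is simple (Resnick, 1987, Proposition 3.22). This proves the Poisson law.

For (2.4), magnify the set $\{x\in\Gamma:b_T^2(g(x^*)-g(x))\le y\}$ by $b_T$ around $x^*$. The result lies between the $1-o(1)$ and $1+o(1)$ dilates of $\{z^\top Hz\le2y\}$, and the void probabilities give the limit.

Finally, let $H$ be diagonal and $|x^*|+\delta\le1$. If $U$ is uniform on $I$ and independent of $\xi_1$, then $U+\xi_1\in(-2,2]^d$. So $F(U+\xi_1)$ lies in $I$ and is uniform modulo $2\mathbb Z^d$, hence uniform on $I$. Thus $\pi$ is the law of $U+\xi_1$. The term $Eq(2v-U)$ equals $2^{-d}$ for $v=0$ and vanishes for the other $v$. ∎

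**Proof of Theorem 2.2:**

*Step 1: condition (2.3) holds in probability if $T_N\le r_N^\gamma$ for some $\gamma<1$.* Assumption 3(i) handles the first part of (2.3), and any bounded range of $n$ in the second.

For $2^k\le n<2^{k+1}$, the radius in (2.3) is at most $(2+(k+1)^2)2^{-k}$. This lies in $[r_N^{-1},\rho_0]$ when $k$ is large and $2^k\le T_N$. By Assumption 3(ii), the expected maximum over this block is at most

$$C(\log r_N)^4(2^k/r_N)^{2-\alpha}.$$

The sum of these bounds over $2^k\le r_N^\gamma$ tends to zero.

*Step 2: localization.* For every $L>0$,

$$\lim_{M\to\infty}\limsup_NP\Big(\sup_{|z|\ge M,\ x^*+z/r_N\in\Gamma}Z_N(z)>-L\Big)=0.\tag{A.1}$$

This is the standard peeling argument. On $\Gamma$ we have $g(x^*)-g(x)\ge\kappa|x-x^*|^2$ for some $\kappa>0$. Assumption 3(i) disposes of the region $|x-x^*|\ge\rho_0/2$.

On a remaining shell $2^k\le|z|\le2^{k+1}$ with $\kappa4^k\ge2L$, the event requires $r_N^2\sup|R_N|\ge\kappa4^k/2$. Its probability is at most $C2^{(\alpha-2)k}$, which is summable. This proves (A.1). Passing to the limit on compact annuli also shows that $Z(z)\to-\infty$ almost surely as $|z|\to\infty$.

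*Step 3: part (b).* Let $\Pi_N$ consist of the points $r_N(x-x^*)$, where $x$ is a query. By Step 1, every subsequence has a further subsequence along which (2.3) holds almost surely.

Apply Theorem 2.1 conditionally on $f_N$, and note that $(b_{T_N}/r_N)^d\to t$. The conditional law of $\Pi_N$ then converges in probability to the law of $\Pi$. Hence $(Z_N,\Pi_N)\Rightarrow(Z,\Pi)$, with independent components.

On a fixed cube, the supremum of a function and its maximum over a point configuration are continuous at every pair consisting of a continuous function and a configuration with no boundary point. The maximizing point is also continuous there when it is unique.

With probability arbitrarily close to one, $\Pi_N$ has a point in a fixed cube at which $Z_N$ exceeds a fixed constant. By (A.1), restricting to a large cube therefore changes these quantities only on an event of arbitrarily small probability. This gives both limits in (b). The limiting gap is positive because $\max_\Pi Z$ is attained and $\Pi$ almost surely misses $z^*$.

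*Step 4: part (a).* The gap $\Delta_N$ is nonincreasing in the budget. It is therefore eventually bounded by the gap in (b), for any finite $t$. By continuity of $Z$, the limit in (b) tends to zero in probability as $t\to\infty$. So $\Delta_N\to0$ in probability.

By (A.1), $\hat z_N$ and $\tilde z_N=r_N(\tilde x_N-x^*)$ are tight. Under Assumption 3(iii), every tight sequence of $o_P(1)$-maximizers of $Z_N$ converges in law to $z^*$ (van der Vaart and Wellner, 1996, Theorem 3.2.2). Thus $\hat z_N\Rightarrow z^*$.

For a large cube $Q$ and $\varepsilon>0$, define

$$\Phi(Z)=\sup_QZ-\sup\{\min(Z(z),Z(z')):z,z'\in Q,\ |z-z'|\ge\varepsilon\}.$$

This functional is continuous in the uniform norm, and it is positive at the limit process when $z^*\in Q$. If $\hat z_N$ and $\tilde z_N$ lie in $Q$ and are at least $\varepsilon$ apart, then $\Phi(Z_N)\le\Delta_N$. Letting $N\to\infty$ and then enlarging $Q$ gives $\hat z_N-\tilde z_N\to0$ in probability.

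*Step 5: part (c).* Each query of round $n$ has density at most $C(n+1)^d$. The expected number of queries within $M/r_N$ of $x^*$ is thus at most $CM^dT_N^{d+1}/r_N^d\to0$. ∎

**Proof of Theorem 2.3:** The preceding proofs apply unchanged to boosted runs with fixed $n_0$, with round $n_0$ in place of round $0$. By Steps 2 and 4 above, it suffices to show $\Delta_N\to0$. By monotonicity, we may assume $T_N\le r_N^\gamma$ for some $\gamma\in(d/(d+1),1)$.

Let $g_2$ be the second-order Taylor polynomial of $g$ at $x^*$. Let $\chi$ be a smooth cutoff equal to one on $\{|z|\le2\}$ and zero outside $\{|z|\le3\}$. Put

$$\tilde g=g_2+\chi\big((\cdot-x^*)/\rho\big)(g-g_2),\qquad\tilde f_N=f_N-g+\tilde g.$$

For small $\rho$, the Hessian of $\tilde g$ is uniformly close to $-H$, and the $3\rho$-neighborhood of $x^*$ lies in $\Gamma$. Then $(\tilde f_N,\tilde g)$ satisfies Assumptions 1–3. Also $\sup_\Gamma\tilde f_N=\sup_\Gamma f_N$ with probability tending to one.

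Take $a,b,C$ from Lemma A.1 for $\tilde g$, with $K=1+\sup_n\omega_n$. Put $\rho'=\min(\rho,a\rho/(2b))$. An inexact run with $|\eta-x^*|\le\rho'$ ever leaves $\{|x-x^*|\le\rho\}$ with probability at most

$$Ce^{b\rho'n_0}\sum_{n\ge n_0}e^{-a\rho n}.$$

For all large $n_0$, this is at most $1/2$, and $h_{n_0}\le\rho$.

Condition on the data, and use Lemma A.2 and Step 1. Each run on $\tilde f_N$ independently keeps all its queries within $2\rho$ of $x^*$ with probability at least $\rho'^d/2-o_P(1)$. Such a run coincides with the run on $f_N$ that uses the same draws.

For fixed $m$, Theorem 2.2(a) applies to each of the first $m$ runs on $\tilde f_N$. Therefore

$$\limsup_NP(\Delta_N>\varepsilon)\le(1-\rho'^d/2)^m$$

for every $\varepsilon>0$. Letting $m\to\infty$ completes the proof. ∎

**Proof of Theorem 2.4:** We first construct a triangular sign system that avoids the origin. We then realize it by a symmetric Hessian.

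Fix $\delta_1\in(\delta,c)$, and put

$$\gamma=1-c+\delta_1\in(0,1),\qquad\nu=\frac{1-\gamma}2,\qquad K=\lceil2/\nu\rceil,\qquad L=2K+1.$$

Arrange the coordinates in levels $0,\dots,L$, and let $m_k(w)$ be the average of the coordinates in level $k$. Level $0$ is a single coordinate $w_0$, with $x_0^*=0$.

Given the levels below $k$, choose a finite list $\mathcal L_k$ of linear forms in their coordinates with two properties:

- it contains $m_{k-1}$;
- at any nonzero vector, at most a fraction $\nu$ of its forms vanish.

For example, take $m_{k-1}$ together with the forms $\sum_ij^iw_i$ for $j=1,\dots,M$, with $M$ large. For each $\ell\in\mathcal L_k$, level $k$ has a pair of coordinates $w_{\ell,+},w_{\ell,-}$, with $x^*_{\ell,\pm}=c$.

For $\epsilon\ge0$, define a lower triangular matrix $A_\epsilon$ by

$$(A_\epsilon w)_0=-w_0,\qquad(A_\epsilon w)_{\ell,\pm}=\pm\ell(w)-\epsilon w_{\ell,\pm}.$$

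An *$\epsilon$-path* is a sequence satisfying

$$w^{n+1}=w^n+s^n-x^*+u^n,\qquad|u^n|\le\delta_1,\qquad s^n\in\{\pm1\}^d,\qquad s^n_j(A_\epsilon w^n)_j\ge0\ \text{ for all }j.$$

A coordinate above level $0$ has increment at most $\gamma$ when its sign is $+1$, and at most $\gamma-2$ otherwise. The average of a pair thus has increment at most $\gamma$, and at most $\gamma-1$ unless both signs are $+1$.

On a $0$-path, both signs can be $+1$ only if $\ell(w^n)=0$. Hence, on a $0$-path,

$$m_k(w^{n+1})-m_k(w^n)\le\gamma-(1-\nu)=-\nu\quad\text{unless all levels of $w^n$ below $k$ vanish.}\tag{A.2}$$

*Step 1: on a $0$-path, two times at which all levels below $L$ vanish differ by more than $K$.* Suppose these levels vanish at time $0$ and again by time $K$. For $k\le2K$, let $t_k$ be the first positive time at which levels $0,\dots,k$ all vanish. The coordinate $w_0$ moves by at least $1-\delta_1$ in each step, so

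$$2\le t_0\le t_1\le\dots\le t_{2K}\le K.$$

There must therefore be some $k\le2K-2$ with $t_k=t_{k+2}=:t$. By (A.2), $m_{k+1}$ strictly decreases from time $1$ to time $t$, where it is zero. So it is positive at times $1,\dots,t-1$.

For $\ell=m_{k+1}\in\mathcal L_{k+2}$, the coordinate $w_{\ell,-}$ has sign $-1$ at all those times. It follows that

$$w^t_{\ell,-}\le\gamma t-2(t-1)<2-t\le0.$$

This contradicts $t=t_{k+2}$ and proves the step.

Among any $n$ consecutive steps of a $0$-path, at most $n/K+1$ are thus exceptions to (A.2) with $k=L$. Each exception contributes at most $\gamma\le1-\nu$. Therefore

$$m_L(w^n)-m_L(w^0)\le-\nu n+n/K+1\le1-\nu n/2.\tag{A.3}$$

*Step 2: for small $\epsilon>0$, paths stay away from the origin.* Let $\epsilon>0$. If both signs of a pair are $+1$, adding the two sign constraints shows that the average of the pair is nonpositive. So a positive pair average always decreases. In particular, $|w^0|\le4$ implies

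$$m_L(w^n)\le4\qquad\text{for all }n.\tag{A.4}$$

Choose $n_1$ with $1-\nu n_1/2<-24$. We claim that for small $\epsilon>0$, every $\epsilon$-path with $|w^0|\le4$ satisfies

$$|w^n|>20\qquad\text{for all }n\ge n_1.\tag{A.5}$$

Otherwise, take counterexamples with $\epsilon\to0$ and keep the last $n_1$ steps before the violation. These segments are uniformly bounded, so a subsequence converges to a $0$-path. By (A.4), its initial value of $m_L$ is at most $4$. Its final value is at least $-20$. This contradicts (A.3).

Fix such an $\epsilon$ and put $A=A_\epsilon$.

*Step 3: a symmetric Hessian.* Number the coordinates in order of level. For $\theta>0$, let $\Lambda=\operatorname{diag}(\theta^i)$ and define a symmetric matrix by

$$H_{ij}=H_{ji}=-\theta^iA_{ij}\qquad(i\ge j).$$

As $\theta\to0$,

$$\Lambda^{-1/2}H\Lambda^{-1/2}\to-\operatorname{diag}(A),\qquad-\Lambda^{-1}H\to A.$$

The first limit is positive definite, so $H$ is positive definite for small $\theta$. The second shows that $J=-A^{-1}\Lambda^{-1}H$ tends to the identity.

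Central differences are exact for quadratics. Thus the run on $g$ has

$$s_n=\operatorname{sgn}(-HW_n)=\operatorname{sgn}(AJW_n)\qquad(n\ge1).$$

The increments of $W_n$ are bounded, and $|W_1|\le2+\delta+c<4$. For small $\theta$, the sequence $(JW_n)_{n\ge1}$ is therefore an $\epsilon$-path with $|JW_1|\le4$: the error from $J$ is absorbed by the margin $\delta_1-\delta$. We may also assume $|Jz|\le2|z|$ for all $z$.

Let $x$ be a query of a round $n>n_1$, and put $y=nJ(x-x^*)$. Then $|y-JW_n|\le4$. By (A.4) and (A.5), $m_L(y)\le8<|y|/2$. Hence $x-x^*$ lies outside the open cone

$$\mathcal C=\{z:m_L(Jz)>|Jz|/2\},$$

which contains $J^{-1}\mathbf 1$.

*Step 4: a hidden maximum.* Choose a smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in $\mathcal C$, equal to one at exactly one point. Put

$$Z(z)=\chi(z)-\tfrac12(1-\chi(z))\,z^\top Hz,\qquad f_N(x)=r_N^{-2}Z\big(r_N(x-x^*)\big).$$

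Then $Z_N=Z$ has a unique maximizer, with value one, and $|R_N|\le Cr_N^{-2}$. So Assumption 3 holds.

The functions $f_N$ and $g$ differ only on a subset of $x^*+\mathcal C$ of volume $O(r_N^{-d})$. The run on $g$ queries this set by round $n_1$ with probability $O(r_N^{-d})$, and never queries it afterwards. Outside that event, the runs on $f_N$ and $g$ agree forever. Every value they observe is then at most zero, whereas $\sup_\Gamma f_N=r_N^{-2}$ for large $N$. ∎
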